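# A min-max principle for sums of Rayleigh quotients and other functions of traces

Claude

*Autonomous unpublished manuscript*

**Abstract** The critical points of a sum of generalized Rayleigh quotients solve an eigenvalue problem whose matrix depends on the eigenvector. For two real quotients, Zhang proved that a global maximizer belongs to the largest eigenvalue of its own matrix. We extend this to the whole spectrum: for two real or three complex quotients with positive definite denominators, the $k$th homological min-max value is attained at a vector belonging to the $k$th eigenvalue of its own matrix. No spectral gap is assumed, and the statement fails with one more quotient. More generally, we consider a smooth function $F$, with nonvanishing gradient, of finitely many traces on a Grassmannian, whose domain contains the convex hull of the range of the traces. Every choice of eigenvalue positions has a self-consistent solution, for all such data, if and only if the level sets of $F$ have at most one principal curvature of each sign in the real case, or two in the complex case. For vector problems beyond this threshold, we determine the exact worst-case displacement of the position. For two quotients we also give a planar mountain pass formula, by which each min-max value of a real rational vector problem can be computed to any number of digits in polynomial time.

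**Keywords** Rayleigh quotient · nonlinear eigenvector problem · min-max principle · trace ratio · Schubert variety

**Mathematics Subject Classification** 15A18 · 47J10 · 58E05 · 65H17 · 90C26

## 1 Introduction

Let $\mathbb F=\mathbb R$ or $\mathbb C$, and put $\beta=1$ or $\beta=2$ accordingly. For Hermitian matrices $B_i,W_i\in\mathbb F^{n\times n}$ with $W_i$ positive definite, this paper studies the function

$$f(x)=\sum_{i=1}^p\rho_i(x),\qquad \rho_i(x)=\frac{x^*B_ix}{x^*W_ix},\qquad \|x\|_2=1. \tag{1.1}$$

Its critical points are the solutions of the nonlinear eigenvector problem

$$E(x)x=0,\qquad E(x):=\sum_{i=1}^p\frac{B_i-\rho_i(x)W_i}{x^*W_ix}. \tag{1.2}$$

We say that a solution has *position* $k$ if $0$ is the $k$th largest eigenvalue of $E(x)$.

For $p=1$, the Courant–Fischer theorem supplies a solution in each position, at a min-max level of $f$. For $p=2$, a change of variables makes $W_2=I$. This is the problem of Zhang [20], which arises in sparse Fisher discriminant analysis. He showed that a real local maximizer has position 1 or 2, that both occur, and that a *global* maximizer always has position 1. The last fact is the basis for solving the problem by self-consistent-field iteration [21].

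We ask whether this fact is the first case of a Courant–Fischer theorem. The natural levels are

$$c_k=\sup_\Gamma\ \min_{x\in\Gamma}f(x),\qquad k=1,\dots,n, \tag{1.3}$$

where $\Gamma$ runs over the mod 2 cycles in projective space that are homologous to the set of lines in a $k$-dimensional subspace. Thus $c_1=\max f$ and $c_n=\min f$. Linear subspaces alone do not suffice, as Example 4.1 will show. Each $c_k$ is a critical value by the usual deformation argument. That argument does not determine the position, and a given position may have no solution at all.

*Example 1.1* Let $\mathbb F=\mathbb R$, $n=2$, $p=3$, $B_1=B_2=B_3=-I$, and

$$W_1=\begin{pmatrix}3/2&0\\0&1/2\end{pmatrix},\quad W_2=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix},\quad W_3=3I-W_1-W_2 .$$

The positive numbers $w_i=x^\top W_ix$ have sum 3 and are never all equal to 1. Hence

$$\operatorname{tr}E(x)=2\sum_i(1-w_i)w_i^{-2}=2\sum_i(1-w_i)(w_i^{-2}-1)>0 .$$

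At every critical point, $0$ is therefore the strictly smaller eigenvalue, and no solution has position 1.

Our first result says exactly how far the position can be displaced.

**Theorem 1.1** *Let $p\ge2$. For every $k$, problem (1.2) has a solution $x$ with $f(x)=c_k$ and with a position $j$ satisfying*

$$|j-k|\le\Big\lfloor\frac{p-2}{\beta}\Big\rfloor .$$

*For no $p$ can this bound, uniform in the data and in $k$, be lowered. In particular, $j=k$ for two real quotients and for two or three complex quotients. For any larger number of quotients, there are data for which some position has no solution.*

Theorem 1.1 follows from Theorem 2.1, the main result of the paper. That theorem treats smooth functions of traces over subspaces of any dimension, and arbitrary sets of positions. It gives a necessary and sufficient curvature condition for all sets of positions to be realized. Under this condition it is a nonlinear version of the min-max principles of Wielandt [19] and Hersch and Zwahlen [10].

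The closest earlier results concern the end of the spectrum. Zhang and Li [22] extended the theorem of [20] to global maximizers of a sum of two trace ratios. Global algorithms for $p=2$ are developed in [15,18]. Bai and Lu [2] gave a variational characterization of dominant solutions of monotone problems, and Li [13] developed a general theory for computing dominant solutions. The existence theorem of Cai, Zhang, Bai and Li [7] assumes a uniform spectral gap. Min-max principles for problems that are nonlinear in the *eigenvalue* (see [11]) address a different question. We know of no earlier result that gives the interior positions for (1.2) with arbitrary data, even when $p=2$.

Classical Morse index estimates for min-max points [12] lead only to $\beta|j-k|\le p-1$. For two real quotients this leaves an error of one, the same ambiguity that occurs for local maximizers in [20]. Removing it takes a global argument. Ours uses two existing tools: generating functions quadratic at infinity, as in Viterbo [17], and the spectral sequence of Agrachev for families of quadratic forms, as developed in [1]. The additional ingredients are a vanishing lemma derived from the curvature of the level sets and a localization at one critical point. These let us bypass the local analysis of eigenvalue crossings, for which see [4].

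Section 2 states the main theorem and derives Theorem 1.1. Section 3 proves the main theorem. Section 4 gives the planar formula for two quotients, and section 5 contains final remarks.

**Notation.** Eigenvalues are ordered as $\lambda_1(M)\ge\dots\ge\lambda_n(M)$. For $S\subset\{1,\dots,n\}$ we write $\lambda_S(M)=\sum_{i\in S}\lambda_i(M)$ and $S^\vee=\{n+1-i:i\in S\}$. All coefficients are in $\mathbb Z_2$. Homology is singular, cohomology is Čech (equivalently, sheaf) cohomology, and $H_c^*$ has compact supports.

## 2 Functions of traces and their min-max values

Fix $1\le\ell<n$, and let $\mathscr G$ be the Grassmannian of orthogonal projectors of rank $\ell$ on $\mathbb F^n$. Its real dimension is $d_0=\beta\ell(n-\ell)$. For Hermitian $A_1,\dots,A_m$ and $\eta\in\mathbb R^m$, put

$$q(P)=(\operatorname{tr}A_1P,\dots,\operatorname{tr}A_mP),\qquad A(\eta)=\sum_i\eta_iA_i .$$

Throughout, $F$ is a $C^\infty$ function on an open set $\Omega\subset\mathbb R^m$, with $\nabla F\neq0$ on $\Omega$. The data $(n,\ell,A)$ are *admissible* if $K:=\operatorname{conv}q(\mathscr G)\subset\Omega$. We then define

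$$f(P)=F(q(P)),\qquad E(P)=A\big(\nabla F(q(P))\big).$$

A projector $P$ is critical for $f$ exactly when it commutes with $E(P)$. The letters $S,T$ will denote $\ell$-element subsets of $\{1,\dots,n\}$. We call $P$ a *solution of type $S$* if there is an orthonormal basis $x_1,\dots,x_n$ with

$$E(P)x_i=\lambda_i(E(P))\,x_i\quad(1\le i\le n),\qquad P=\sum_{i\in S}x_ix_i^* . \tag{2.1}$$

For $S=\{s_1<\dots<s_\ell\}$ and an orthonormal basis $x_1,\dots,x_n$, the Schubert variety is

$$X_S=\{P:\ \dim(\operatorname{range}P\cap\operatorname{span}(x_1,\dots,x_{s_j}))\ge j\ \text{ for all }j\}.$$

We use the following standard facts [8,14,16]. The variety $X_S$ has real dimension $d(S)=\beta\sum_j(s_j-j)$. It defines a class $\sigma_S\in H_{d(S)}(\mathscr G)$ that does not depend on the basis. These classes form a basis of $H_*(\mathscr G)$, and $\sigma_S$ and $\sigma_{S^\vee}$ have intersection number 1.

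If the $x_i$ form an ordered eigenbasis of $M$, the Courant–Fischer theorem, applied to the compression of $M$ to the range of $P$, gives

$$\operatorname{tr}MP\ge\lambda_S(M)\qquad(P\in X_S). \tag{2.2}$$

Define

$$c_S=\sup_{\Gamma\in\sigma_S}\min_\Gamma f,\qquad c^S=\inf_{\Gamma\in\sigma_{S^\vee}}\max_\Gamma f ,$$

where $\Gamma$ runs over the cycles representing the class. Cycles in the two classes meet, so $c_S\le c^S$. Both numbers are critical values and depend continuously on $f$ in the uniform norm. For $\ell=1$, $c_{\{k\}}$ is the number in (1.3).

Finally, let $\kappa(F)$ be the largest dimension, over all $y\in\Omega$, of a subspace of $\nabla F(y)^\perp$ on which $\nabla^2F(y)$ is positive or negative definite. This is the largest number of nonzero principal curvatures of one sign that a level set of $F$ has at a point.

**Theorem 2.1** *Let $F\in C^\infty(\Omega)$ have nonvanishing gradient.*

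*(i) For all admissible data and every $S$, there is a solution $P$ of some type $T$ with*

$$f(P)=c_S,\qquad |d(T)-d(S)|<\max\{1,\kappa(F)\}.$$

*(ii) If $\kappa(F)\le\beta$, then for all admissible data and every $S$ there is a solution $P$ of type $S$ with $f(P)=c_S=c^S$.*

*(iii) Suppose that $n\ge2$ and $\beta(n-1)<\kappa(F)$. Then there are admissible data of size $n$ with $\ell=1$, and an index $k\in\{1,n\}$, such that every solution at the level $c_{\{k\}}$ has type $\{n+1-k\}$ only. If $n=2$, the data can be chosen to have no solution of type $\{k\}$ at any level.*

*Consequently, (2.1) is solvable for every $S$ and all admissible data if and only if $\kappa(F)\le\beta$.*

**Corollary 2.1** *Let $f(P)=\sum_{i=1}^p\operatorname{tr}(B_iP)/\operatorname{tr}(W_iP)$, where the $W_i$ are positive definite and*

$$\dim_{\mathbb R}\operatorname{span}_{\mathbb R}\{I,W_1,\dots,W_p\}\le\beta+1 .$$

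*Then each of the $\binom n\ell$ types $S$ has a solution with $f(P)=c_S=c^S$.*

*Proof* The denominators are affine functions of at most $\beta$ traces. Take these traces and the $p$ numerators as the variables of $F$, on the convex set where the denominators are positive. Then $F$ is linear in the numerators, with nonzero coefficients. Its Hessian form vanishes on a subspace of codimension at most $\beta$, so $\kappa(F)\le\beta$. ∎

*Proof of Theorem 1.1* The case $n=1$ is trivial. A linear change of variables preserves the numbers $c_k$ and, by the law of inertia, the positions. So assume $W_p=I$, and take $\ell=1$ and

$$F=\sum_{i<p}b_i/w_i+b_p,\qquad \Omega=\{w_1,\dots,w_{p-1}>0\}.$$

The two definitions of $E$ differ by a multiple of $I$. The Hessian of each $b_i/w_i$ has one eigenvalue of each sign. Also, $\nabla F^\perp$ projects isomorphically onto the coordinates $(b_i,w_i)_{i<p}$. Hence $\kappa(F)=p-1$, and all assertions follow from Theorem 2.1. ∎

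## 3 Characterization of the min-max values

In sections 3.1–3.4 we fix admissible data and an integer $\kappa\ge\max\{1,\kappa(F)\}$.

We repeatedly use the continuity of Čech cohomology: the cohomology of a decreasing intersection of compact pairs is the direct limit of their cohomologies. It applies in the following situation. If $g_\nu$ and $g$ are continuous on a compact space, and

$$|g_\nu-g|\le10^{-\nu},\qquad 2\cdot10^{-\nu}\le c-c_\nu\le3\cdot10^{-\nu}, \tag{3.1}$$

then the sets $\{g_\nu\ge c_\nu\}$ decrease to $\{g\ge c\}$.

### 3.1 A Lagrangian and its two projections

Choose a compact convex neighborhood $K'\subset\Omega$ of $K$. Using a cutoff, extend $F$ from a neighborhood of $K'$ to a compactly supported smooth function on $\mathbb R^m$. The hypotheses on $F$ will be used only on $K'$. For $z=(y,\eta)\in\mathbb R^{2m}$, set

$$L(z,P)=F(y)-\eta^\top y+\operatorname{tr}A(\eta)P,\qquad \Lambda_T(z)=F(y)-\eta^\top y+\lambda_T(A(\eta)).$$

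In the orthogonal coordinates $z_\pm=(\eta\mp y)/\sqrt2$ we have $-\eta^\top y=\frac12(\|z_+\|^2-\|z_-\|^2)$. Fix

$$R>1+\sup\|\nabla F\|+\max_{y\in K'}\|y\|,$$

and put

$$N=\{\|z_+\|\le R,\ \|z_-\|\le R\},\qquad N^\pm=N\cap\{\|z_\pm\|=R\},\qquad N^\circ=N\setminus N^+ .$$

The group $H_c^*(N^\circ)=H^*(N,N^+)$ has a single generator $\theta$, of degree $m$.

Suppose that $G=-\eta^\top y+g$ is smooth and $\|\nabla g\|<R$. Then $\nabla G$ points strictly outward across $N^+$ and strictly inward across $N^-$. Its flow, stopped on reaching $N^+$, is a continuous semiflow on $N$. If $G$ is a Morse function and $c$ is a regular value, Morse theory for this semiflow gives

$$\dim H_c^i(N^\circ\cap\{G\ge c\})\le\#\{\text{critical points above }c\text{ with }i\text{ positive Hessian eigenvalues}\}. \tag{3.2}$$

If $c$ is below all critical values, restriction from $H_c^*(N^\circ)$ is an isomorphism.

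We study the sets

$$\mathscr X_c=\{(z,P)\in N^\circ\times\mathscr G:L(z,P)\ge c\},\qquad C_T(c)=\{z\in N^\circ:\Lambda_T(z)\ge c\}.$$

The next two lemmas concern the projections of $\mathscr X_c$ to $\mathscr G$ and to $N^\circ$, respectively.

**Lemma 3.1** *For $\xi\in H^d(\mathscr G)$, the class $\theta\times\xi$ restricts to zero in $H_c^{m+d}(\mathscr X_c)$ if and only if $\xi$ restricts to zero on $\{f\ge c\}$.*

*Proof* The function $L(\cdot,P)$ has exactly one critical point, given by $y=q(P)$ and $\eta=\nabla F(y)$. Its value there is $f(P)$, and its Hessian has $m$ eigenvalues of each sign. By (3.2), the sentence following it, and continuity, the fiber of $\mathscr X_c$ over $P$ has $H_c^*=\mathbb Z_2\theta$ if $f(P)\ge c$, and $H_c^*=0$ otherwise.

The only nonzero direct image sheaf with compact supports is thus in degree $m$. It is the quotient of the constant sheaf $\mathbb Z_2\theta$ supported on $\{f\ge c\}$. The Leray spectral sequence [6, Ch. IV] gives $H_c^{m+d}(\mathscr X_c)\cong H^d(\{f\ge c\})$, with $\theta\times\xi$ corresponding to $\xi$. ∎

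Let $(\sigma^T)$ be the basis of $H^*(\mathscr G)$ dual to $(\sigma_T)$.

**Lemma 3.2** *Let $M$ be Hermitian and $Y=\{P:\operatorname{tr}MP\ge c\}$. Restriction $H^*(\mathscr G)\to H^*(Y)$ is onto, and its kernel is spanned by the $\sigma^T$ with $\lambda_T(M)<c$.*

*Proof* First let $M$ have simple eigenvalues and let $c$ be regular. Then $\operatorname{tr}MP$ is a Morse function with one critical point, of value $\lambda_T(M)$, for each $T$. So $\dim H_*(Y)$ is at most the number of $T$ with $\lambda_T(M)>c$. By (2.2), $Y$ contains a Schubert variety $X_T$ for each such $T$. Hence $H_*(Y)$ maps isomorphically onto the span of these $\sigma_T$, and dualizing gives the claim.

In general, choose $M_\nu$ with simple eigenvalues and $\ell\|M_\nu-M\|_2\le10^{-\nu}$, and regular values $c_\nu$ as in (3.1). For large $\nu$, we have $\lambda_T(M_\nu)>c_\nu$ exactly when $\lambda_T(M)\ge c$. The claim follows by continuity. ∎

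### 3.2 A vanishing lemma

The curvature bound enters the proof of (i) and (ii) only through the following lemma.

**Lemma 3.3** *For all $T$ and $c$,*

$$H_c^i(C_T(c))=0\qquad\text{for }i<m-\kappa .$$

*The same holds with $\Lambda_T$ replaced by $\Lambda_T-\chi$, provided that $\chi$ is smooth and compactly supported, $\Lambda_T$ is smooth near $\operatorname{supp}\nabla\chi$, and $\|\nabla\chi\|<\min\{1,\|\nabla\Lambda_T\|\}$ on $\operatorname{supp}\nabla\chi$.*

*Proof* The function $h_0(\eta)=\lambda_T(A(\eta))$ is Lipschitz and positively homogeneous of degree one. The inequalities of Lidskii and Ky Fan [5, Ch. III] give

$$h_0(\eta+\zeta)-h_0(\eta)\le\sum_{i=1}^\ell\lambda_i(A(\zeta))=\max_{y\in K}\zeta^\top y .$$

Hence $\nabla h_0\in K$ wherever this gradient exists.

We smooth $h_0$ in three steps. First let

$$h_1(\eta)=\int h_0(Q\eta)\varphi(Q)\,dQ,$$

where $\varphi$ is a smooth probability density on the real $m\times m$ matrices, supported close to $I$. This function is positively homogeneous. It is smooth for $\eta\ne0$, because $Q\mapsto Q\eta$ is then a submersion. Its gradient is $\int Q^\top\nabla h_0(Q\eta)\varphi(Q)\,dQ$, which is as close to $K$ as we wish.

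Second, let $\psi$ be a cutoff with values in $[0,1]$, equal to 1 near the origin, and supported in a ball disjoint from $\nabla F(K')$. Such a ball exists because $\nabla F\ne0$ on $K'$. Put $h_2=h_1+\psi(\tilde h_1-h_1)$, where $\tilde h_1$ is a sufficiently fine mollification of $h_1$. Then $h_2$ is smooth everywhere. Its gradient is still close to $K$, since $K$ is convex.

Third, put $h=h_2+a^\top\eta$ and $G=F(y)-\eta^\top y+h(\eta)$. The map

$$(y,\eta,a)\mapsto\nabla G=(\nabla F(y)-\eta,\ \nabla h_2(\eta)-y+a)$$

is a submersion. By Sard's theorem, $G$ is a Morse function for almost every $a$. We take $a$ small.

In this way we obtain Morse functions $G$ with $\nabla h\in K'$ everywhere. They approximate $\Lambda_T$ uniformly on $N$, and in $C^1$ on compact sets near which $\Lambda_T$ is smooth.

At a critical point of $G$ we have $y=\nabla h(\eta)\in K'$ and $\eta=\nabla F(y)$. Near this $\eta$ the function $h$ is homogeneous, so $\nabla^2h(\eta)\eta=0$. The Hessian form of $G$ is

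$$\dot y^\top\nabla^2F(y)\dot y-2\dot\eta^\top\dot y+\dot\eta^\top\nabla^2h(\eta)\dot\eta .$$

By the definition of $\kappa(F)$, there is a subspace $V\subset\eta^\perp$ of dimension at least $m-1-\kappa$ on which $\nabla^2F(y)$ is positive semidefinite. On $V\times\mathbb R\eta$ the last two terms vanish, so the form is nonnegative there. Being nondegenerate, it has at least $m-\kappa$ positive eigenvalues. The first assertion now follows from (3.2) and continuity, using (3.1).

For the second assertion, note that a sufficiently good approximation $G$ makes $G-\chi$ free of critical points on $\operatorname{supp}\nabla\chi$. Elsewhere $G-\chi$ differs from $G$ by a locally constant function. The same argument therefore applies to $G-\chi$. ∎

### 3.3 The spectral sequence

For a locally closed set $C$, let $\mathbb Z_{2,C}$ be the constant sheaf on $C$ extended by zero. Apply the Leray spectral sequence of the proper map $\pi:N^\circ\times\mathscr G\to N^\circ$ to the sheaf $\mathbb Z_{2,\mathscr X_c}$.

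The stalks of the direct images are the cohomology groups of the fibers of $\mathscr X_c$. By Lemma 3.2, the $j$th direct image is a quotient of the constant sheaf $H^j(\mathscr G)$. The kernel at $z$ is spanned by the $\sigma^T$ of degree $j$ with $z\notin C_T(c)$. The quotient is therefore $\bigoplus_{d(T)=j}\mathbb Z_{2,C_T(c)}$, and we obtain

$$\mathscr E_2^{i,j}=\bigoplus_{d(T)=j}H_c^i(C_T(c))\ \Longrightarrow\ H_c^{i+j}(\mathscr X_c). \tag{3.3}$$

Write $\mathrm{Fil}^i$ for the decreasing filtration of the limit, so that column $i$ of $\mathscr E_\infty$ is $\mathrm{Fil}^i/\mathrm{Fil}^{i+1}$. We need two properties.

**(a)** *If $i\le m-\kappa+\beta$, then $\mathscr E_\infty^{i,j}$ is a subspace of $\mathscr E_2^{i,j}$.*

Indeed, only rows divisible by $\beta$ are nonzero. A nonzero differential $\mathscr E_r^{i-r,j+r-1}\to\mathscr E_r^{i,j}$ with $r\ge2$ must therefore have $r\ge\beta+1$. Its source then lies in a column $i-r<m-\kappa$, which vanishes by Lemma 3.3.

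**(b)** *For $\xi\in H^d(\mathscr G)$, the restriction of $\theta\times\xi$ to $\mathscr X_c$ lies in $\mathrm{Fil}^m$. Its class in $\mathscr E_\infty^{m,d}$ is represented by*

$$\big(\xi(\sigma_T)\,\theta|_{C_T(c)}\big)_{d(T)=d}\in\mathscr E_2^{m,d}.$$

This follows by naturality from the spectral sequence of $N^\circ\times\mathscr G$, which is concentrated in column $m$.

**Proposition 3.1** *If $\kappa(F)\le\beta$, then $c_S=c^S$ and $\theta|_{C_S(c_S)}\ne0$.*

*Proof* Take $\kappa=\beta$, and suppose that $\theta|_{C_S(c)}\neq0$. By (a), (b) and Lemma 3.1, every $\xi\in H^{d(S)}(\mathscr G)$ with $\xi(\sigma_S)=1$ is nonzero on $\{f\ge c\}$. It is then nonzero on $\{f\ge c'\}$ for each regular value $c'<c$. By linear duality, $\sigma_S$ is represented by a cycle in $\{f\ge c'\}$. Thus

$$\theta|_{C_S(c)}\ne0\quad\Longrightarrow\quad c\le c_S. \tag{3.4}$$

Now replace $(F,S)$ by $(-F,S^\vee)$. This replaces $\Lambda_S(y,\eta)$ by $-\Lambda_S(y,-\eta)$, and the reflection $\eta\mapsto-\eta$ interchanges $N^+$ and $N^-$. If $\theta^-$ generates $H^m(N,N^-)$, then (3.4) becomes

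$$\theta^-|_{\{\Lambda_S\le c\}\setminus N^-}\ne0\quad\Longrightarrow\quad c\ge c^S, \tag{3.5}$$

where level sets are taken within $N$.

For every $c$, at least one of the two hypotheses holds. Otherwise $\theta$ and $\theta^-$ would lift to

$$H^m(N,N^+\cup\{\Lambda_S\ge c\})\quad\text{and}\quad H^m(N,N^-\cup\{\Lambda_S\le c\}).$$

Their cup product would then come from $H^{2m}(N,N)=0$. But that product generates $H^{2m}(N,\partial N)$.

Hence no $c$ lies strictly between $c_S$ and $c^S$, and the two numbers are equal. For $c<c_S$ the conclusion of (3.5) fails, so $\theta|_{C_S(c)}\ne0$. Continuity gives the same at $c=c_S$. ∎

### 3.4 The position of a min-max point

Call the data *generic* if $f$ is a Morse function with distinct critical values and, at each critical point $P$, the $\binom n\ell$ numbers $\lambda_T(E(P))$ are distinct. In that case $E(P)$ has simple eigenvalues at each critical point.

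**Lemma 3.4** *For fixed $n$ and $\ell$, generic data are dense among admissible data.*

*Proof* Admissibility is an open condition. Fix $P$ and let $\eta=\nabla F(q(P))\neq0$. If $\Delta$ is Hermitian and $\operatorname{tr}\Delta P=0$, the change

$$A_i\mapsto A_i+\eta_i\Delta/\|\eta\|^2$$

preserves $q(P)$ and adds $\Delta$ to $E(P)$. So $E(P)$ can be varied freely modulo multiples of $I$, and the gradient of $f$ at $P$ can be varied freely. By parametric transversality, $f$ is a Morse function for almost all admissible $A$.

Near such data, the finitely many critical points $P_a$ depend smoothly on $A$. The remaining conditions are open, so it suffices to achieve them one at a time. Taking $\Delta$ diagonal in a common eigenbasis of $P_a$ and $E(P_a)$ keeps $P_a$ critical and allows us to separate the sums $\lambda_T(E(P_a))$.

The gradient of the critical value $f(P_a)$ with respect to $A$ is $\eta_a\otimes P_a$, where $\eta_a=\nabla F(q(P_a))\ne0$. These gradients differ for distinct $P_a$, since all the projectors have the same trace. Hence the critical values can also be separated. ∎

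**Proposition 3.2** *Let the data be generic, and let $P_0$ be a solution of type $T$ with $f(P_0)=c$. Suppose that $\xi\in H^d(\mathscr G)$ is nonzero on $\{f\ge c\}$ but vanishes on $\{f\ge c'\}$ for all $c'>c$. Then*

$$d(T)<d+\kappa .$$

*If moreover $\kappa=\beta$ and $d(T)=d$, then $\xi(\sigma_{T'})\,\theta|_{C_{T'}(c)}=0$ for all $T'\ne T$ with $d(T')=d$.*

*Proof* We first remove a small neighborhood of the critical point. Let $z_0=(q(P_0),\nabla F(q(P_0)))$. By genericity, $\Lambda_T$ is smooth near $z_0$, and

$$\Lambda_T(z_0)=c,\qquad \Lambda_{T'}(z_0)\ne c\quad(T'\ne T).$$

A critical point $(y,\eta)$ of $\Lambda_T$ near $z_0$ satisfies $\eta=\nabla F(y)$ and $y=q(P)$, where $P$ is the spectral projector of $A(\eta)$ for the positions $T$. This $P$ is a critical point of $f$ near $P_0$, so it equals $P_0$. Thus $z_0$ is an isolated critical point of $\Lambda_T$.

Choose a smooth $\chi\ge0$, supported in a small ball around $z_0$ and equal to a positive constant near $z_0$. After scaling it down, we may assume that Lemma 3.3 applies to $\Lambda_T-\chi$, and that $|\Lambda_{T'}-c|>\chi$ on $\operatorname{supp}\chi$ for all $T'\ne T$. Put

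$$\mathscr X'=\mathscr X_c\cap\{L-\chi\ge c\},\qquad \mathscr U=\mathscr X_c\setminus\mathscr X',$$

$$C=C_T(c),\qquad C'=C\cap\{\Lambda_T-\chi\ge c\}.$$

Lemma 3.2 computes the direct images for $\mathscr X'$ just as for $\mathscr X_c$. The only change is that $C$ is replaced by $C'$, and the restriction maps between the direct images are onto. By the long exact sequence, the sheaf $\mathbb Z_{2,\mathscr U}$ has just one nonzero direct image, namely $\mathbb Z_{2,C\setminus C'}$ in degree $d(T)$. Hence

$$H_c^{m+d}(\mathscr U)=H_c^i(C\setminus C'),\qquad i:=m+d-d(T), \tag{3.6}$$

and this group lies in column $i$ of its spectral sequence.

Let $\omega$ be the restriction of $\theta\times\xi$ to $\mathscr X_c$. By Lemma 3.1, $\omega\neq0$. We claim that $\omega$ vanishes on $\mathscr X'$. The critical points of $L$ correspond to those of $f$, with the same values. The only one at level $c$ is $(z_0,P_0)$, which lies outside the compact set $\{L-\chi\ge c\}\subset N\times\mathscr G$. Follow the gradient flow of $L$ for unit time, stopping on $N^+\times\mathscr G$. This carries that compact set into

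$$\{L\ge c'\}\cup(N^+\times\mathscr G)$$

for some $c'>c$. By Lemma 3.1, $\theta\times\xi$ vanishes on $\mathscr X_{c'}$. Homotopy invariance proves the claim.

Consequently $\omega$ is the image of a nonzero element $\alpha$ of the group (3.6). Let $\bar\alpha$ be the image of $\alpha$ in $H_c^i(C)$. By naturality for $\mathbb Z_{2,\mathscr U}\to\mathbb Z_{2,\mathscr X_c}$, we have $\omega\in\mathrm{Fil}^i$. Moreover, the class of $\omega$ in $\mathscr E_\infty^{i,d(T)}$ is represented by $\bar\alpha$, placed in the $T$-summand of (3.3).

Suppose that $d(T)\ge d+\kappa$, so that $i\le m-\kappa<m$. In the exact sequence

$$H_c^{i-1}(C')\longrightarrow H_c^i(C\setminus C')\longrightarrow H_c^i(C),$$

the first group vanishes by Lemma 3.3. Thus $\bar\alpha\ne0$, and (a) gives $\omega\notin\mathrm{Fil}^{i+1}$. But (b) gives $\omega\in\mathrm{Fil}^m\subset\mathrm{Fil}^{i+1}$. This contradiction proves the inequality.

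Finally, let $\kappa=\beta$ and $d(T)=d$, so that $i=m$. By (a), the representative in (b) equals $\bar\alpha$. All its components other than the $T$-component therefore vanish. ∎

*Proof of Theorem 2.1(i) and (ii)* It suffices to find the solutions for generic data. Indeed, $c_S$ is continuous in $A$, there are finitely many types, and (2.1) passes to the limit along a convergent sequence of orthonormal bases. Lemma 3.4 then gives the general case.

Let $c=c_S$ and $d=d(S)$. Let $P_0$ be the critical point at level $c$, and let $T$ be its type. For a regular value $c'$, denote by $I(c')$ the image of $H_d(\{f\ge c'\})$ in $H_d(\mathscr G)$. For small $\varepsilon>0$, the subspaces $I(c\pm\varepsilon)$ do not depend on $\varepsilon$, and

$$\sigma_S\in I(c-\varepsilon)\setminus I(c+\varepsilon).$$

Choose $\xi$ annihilating $I(c+\varepsilon)$ with $\xi(\sigma_S)=1$. It is nonzero on every $\{f\ge c-\varepsilon\}$, and hence on $\{f\ge c\}$ by continuity. Proposition 3.2 gives $d(T)<d+\kappa$.

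By Poincaré–Lefschetz duality, the annihilator of $I(c')$ under the intersection pairing is the image of $H_{d_0-d}(\{f\le c'\})$. This image therefore also changes as $c'$ passes $c$. So Proposition 3.2 applies to $-F$, at level $-c$, with a class of degree $d_0-d$. For $-F$, the point $P_0$ has type $T^\vee$, and $d(T^\vee)=d_0-d(T)$. We obtain $d(T)>d-\kappa$, which proves (i).

For (ii), take $\kappa=\beta$. Since $d(T)$ and $d$ are multiples of $\beta$, they are equal. Proposition 3.1 gives $c_S=c^S$ and $\xi(\sigma_S)\,\theta|_{C_S(c)}\neq0$. The last assertion of Proposition 3.2 now forces $T=S$. ∎

### 3.5 Sharpness

*Proof of Theorem 2.1(iii)* Put $r=\beta(n-1)+1$, so that $2\le r\le\kappa(F)$. There are a point $y_0$ and an $r$-dimensional subspace $V\subset\nabla F(y_0)^\perp$ on which $\nabla^2F(y_0)$ is definite. Replacing $F$ by $-F$ reverses the positions and interchanges maxima and minima. We may therefore assume negative definiteness and take $k=1$. Then

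$$v^\top\nabla F(y_0+v)<0\qquad\text{for all small }v\in V\setminus\{0\}. \tag{3.7}$$

For a unit vector $x\in\mathbb F^n$ with components $x_1,\dots,x_n$, set

$$s(x)=(2|x_1|^2-1,\ 2\bar x_1x_2,\dots,2\bar x_1x_n)\in\mathbb R\times\mathbb F^{n-1}=\mathbb R^r .$$

On the unit sphere, the real components of $s$ are Hermitian forms. The image of $s$ is the unit sphere of $\mathbb R^r$. Every point of that sphere other than the pole $(-1,0)$ comes from a single line in $\mathbb F^n$.

Define the data by $q(xx^*)=y_0+Js(x)$, where $J:\mathbb R^r\to V$ is a linear isomorphism of small norm. These data are admissible. By shrinking one axis of $J$, we can make $F(y_0+Js)$ nonconstant on the sphere. After composing $J$ with a rotation, the pole is not a maximizer.

For $P=xx^*$, put $g=J^\top\nabla F(q(P))$. There is a constant $\gamma$ such that

$$u^*E(P)u=\gamma+g^\top s(u)\qquad\text{for all unit }u,$$

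and (3.7) gives $g^\top s(x)<0$. The largest eigenvalue of $E(P)$ is $\gamma+\|g\|$, so no $P$ has type $\{1\}$.

If $P$ maximizes $f$, then $g$ is normal to the sphere at $s(x)$, so $g=-\|g\|s(x)$. The form $u^*E(P)u$ is then minimized on the line of $x$ only. Hence $P$ belongs to the simple smallest eigenvalue and has type $\{n\}$ only. ∎

## 4 A planar formula for two quotients

We return to the problem of [20] and its subspace version [22]:

$$f(P)=\frac{\phi_b(P)}{\phi_w(P)}+\phi_d(P), \tag{4.1}$$

where $\phi_b=\operatorname{tr}BP$, $\phi_w=\operatorname{tr}WP$, $\phi_d=\operatorname{tr}DP$, and $W$ is positive definite. Corollary 2.1 gives a solution of type $S$ at level $c_S$. We now show how to find this level.

Let $\mathscr R=[u_0,u_1]\times[t_0,t_1]$ be a rectangle containing all the points $(\phi_w(P),\phi_d(P))$. Define $\mu_S(u,t)$ as the solution $\mu$ of

$$\lambda_S\big(B+uD+(t-\mu)W\big)=ut .$$

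The left side is a strictly decreasing function of $\mu$ onto $\mathbb R$, so $\mu_S$ is well defined and continuous. For $\ell=1$, $\mu_{\{k\}}$ is the $k$th eigenvalue of the definite pencil $(B+uD+tW-utI,\ W)$.

**Theorem 4.1** *For the function (4.1) and every $S$,*

$$c_S=\sup_\gamma\min_\gamma\mu_S=\inf_{\gamma'}\max_{\gamma'}\mu_S ,$$

*where $\gamma$ runs over the paths in $\mathscr R$ from the side $u=u_0$ to the side $u=u_1$, and $\gamma'$ over those from $t=t_0$ to $t=t_1$.*

*Proof* Denote the supremum by $\underline c$ and the infimum by $\overline c$. We use the identity

$$\operatorname{tr}\big[(B+uD+(t-c)W)P\big]-ut=\phi_w\,(f-c)-(u-\phi_w)(t-\phi_d). \tag{4.2}$$

Suppose that $\mu_S>c$ along $\gamma(\tau)=(u(\tau),t(\tau))$, $0\le\tau\le1$. Then $M(\tau)=B+uD+(t-c)W$ satisfies $\lambda_S(M(\tau))>ut$. Matrices with a multiple eigenvalue form an algebraic set of codimension at least two. We can therefore approximate $M(\tau)$ uniformly by a path with simple eigenvalues, which has a continuous ordered orthonormal eigenbasis $U(\tau)$.

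Take $X_S$ with respect to the standard basis, and put $\Phi(P,\tau)=U(\tau)PU(\tau)^*$. For a good enough approximation, (2.2) makes the left side of (4.2), evaluated at $\Phi(P,\tau)$ and $\gamma(\tau)$, positive on $X_S\times[0,1]$. By compactness, there is $\varepsilon>0$ such that $f\circ\Phi>c$ wherever $|u-\phi_w\circ\Phi|<\varepsilon$.

The open sets $\{u-\phi_w\circ\Phi<\varepsilon\}$ and $\{u-\phi_w\circ\Phi>-\varepsilon\}$ cover $X_S\times[0,1]$. They contain the homologous cycles $X_S\times\{0\}$ and $X_S\times\{1\}$, respectively. By the Mayer–Vietoris sequence, their intersection contains a cycle homologous to both. Its image under $\Phi$ represents $\sigma_S$ and lies in $\{f>c\}$. Hence $\underline c\le c_S$.

If instead $\mu_S<c$ along $\gamma'$, use $X_{S^\vee}$ and the reversed eigenbasis, and cut along $t=\phi_d$. The same argument gives $c^S\le\overline c$.

Finally, color the vertices of a fine triangular grid in $\mathscr R$ according to whether $\mu_S\ge c$. By the Hex theorem [9], either vertices with $\mu_S\ge c$ connect the sides $u=u_0$ and $u=u_1$, or vertices with $\mu_S<c$ connect the other two sides. Refining the grid and using uniform continuity, we find that $\underline c\ge c$ or $\overline c\le c$, for every $c$. Thus $\overline c\le\underline c\le c_S\le c^S\le\overline c$. ∎

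**Corollary 4.1** *For $\ell=1$ and rational symmetric $B,W,D$ with $W$ positive definite, every $c_k$ can be computed to accuracy $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.*

*Proof* Choose $\mathscr R$ with rational corners of polynomial bit length, and let $c$ be rational. By Theorem 4.1, $c_k>c$ exactly when a connected component of

$$\{(u,t)\in\mathscr R:\ \lambda_k(B+uD+(t-c)W-utI)>0\}$$

meets both $u=u_0$ and $u=u_1$. Descartes' rule is exact for real-rooted polynomials, so membership in this set is determined by the signs of the coefficients of the characteristic polynomial. These coefficients are $n$ polynomials in $(u,t)$ of degree at most $2n$, computable in polynomial time.

In a fixed number of variables, the connected components of a semialgebraic set can be computed in time polynomial in the number, degrees and bit lengths of the defining polynomials [3]. The inequality $c_k>c$ can thus be decided in polynomial time. Bisection, starting from $|f|\le\|B\|_2\|W^{-1}\|_2+\|D\|_2$, completes the proof. ∎

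The next example shows why (1.3) uses cycles.

*Example 4.1* Let $\mathbb F=\mathbb R$, $\ell=1$, and

$$B=\operatorname{diag}\{45,-65,57,-31,-100,120\},$$

$$W=\operatorname{diag}\{9,13,14,8,1,21\},\qquad D=\operatorname{diag}\{-5,5,-4,4,10,-10\}.$$

In the coordinates $a=u-11$ and $v=-t$ we may take $\mathscr R=[-10,10]^2$. The diagonal entries of $M(a,v)=B+uD+tW-utI$ are

$$(a+2)(v-5),\quad(a-2)(v+5),\quad(a-3)(v-4)+1,\quad(a+3)(v+4)+1,$$

$$av+10(a+v)+10,\qquad av-10(a+v)+10 .$$

Consider the polygonal path through

$$(-10,-10),\ (-3,-10),\ (-3,3),\ (3,-3),\ (3,10),\ (10,10).$$

Entries 1, 3, 4, 6 are positive on its first two segments. Entries 3, 4, 5, 6 are positive on the middle segment, and entries 2, 3, 4, 5 on the last two. Hence $c_4>0$.

Suppose that $f>0$ on the unit vectors of a four-dimensional subspace $V$. With $a_x=x^\top Wx-11$ and $v_x=-x^\top Dx$, identity (4.2) reads

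$$x^\top M(a,v)x=(x^\top Wx)f(x)+(a-a_x)(v-v_x). \tag{4.3}$$

Finsler's lemma says that a quadratic form which is positive on the nonzero zeros of a second form becomes positive definite after adding a suitable multiple of the second. By (4.3), it gives numbers $v_\pm$ such that $M(\pm1,v_\pm)$ is positive definite on $V$. Now

$$M(-1,v)=\operatorname{diag}\{v-5,\ -3(v+5),\ 17-4v,\ 2v+9,\ 9v,\ 20-11v\}$$

has at most three positive entries when $v\le0$. Thus $v_->0$, and by symmetry $v_+<0$.

At $(a,v)=(-1,0)$, the product $(a-a_x)(v-v_x)$ is nonnegative, or at least its value at $(-1,v_-)$, or at least its value at $(1,v_+)$, according to the signs of its factors. So (4.3) makes $M(-1,0)$ positive definite on $V$, which is a contradiction. Therefore

$$\max_{\dim V=4}\ \min_{x\in V,\,\|x\|_2=1}f(x)\ \le\ 0\ <\ c_4\ \le\ \min_{\dim V=3}\ \max_{x\in V,\,\|x\|_2=1}f(x).$$

## 5 Concluding remarks

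The dominant eigenvector property in [20] is the extreme case of a min-max principle that holds at every position and for subspaces of every dimension. Among smooth functions of traces with nonvanishing gradient, the principle holds for all admissible data exactly when $\kappa(F)\le\beta$.

Knowing the position allows linear spectral theory to be applied to nonlinear solutions. For instance, let $\ell=1$ in (4.1), let $W$ and $D$ be diagonal, and let $B$ be real tridiagonal with positive off-diagonal entries. Then $E(x)$ is a Jacobi matrix, so $c_k$ is attained at a solution with exactly $k-1$ sign changes.

Two questions are left open. The sharpness of the displacement bound was proved at the ends of the spectrum, and we have not determined the optimal bound for each individual pair $(n,k)$. Also, Corollary 4.1 computes the min-max values, but we do not give a globally convergent iteration for the corresponding vectors.
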